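# Elementary Proofs of Sharp Bounds in First-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharp convergence rate is easiest to reuse when its proof shows where the constant comes from. Computer-assisted proofs usually establish the constant through an algebraic identity that the reader must expand.

Berg Thomsen, Upadhyaya, Goujaud, Dieuleveut, and Taylor recently simplified such identities for three methods: gradient descent, the proximal point method, and the accelerated proximal point method. We give simpler, self-contained proofs of all three of their theorems, with the same constants and no additional hypotheses.

For gradient descent, a maximum principle derives the sharp function-value rate from the Lipschitz constant of the gradient step, without interpolation inequalities, multipliers, or residual squares. For the proximal point method, both bounds follow from one scalar that decreases at constant speed. For the accelerated method, a conservation law reduces the induction step to one use of monotonicity.

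## 1 Introduction

Many sharp guarantees for first-order methods were found by solving performance estimation problems (PEPs) [6, 15]. The resulting proofs are certificates: the desired inequality is written as a nonnegative combination of known inequalities and squares. Berg Thomsen et al. [1] search numerically for small certificates and use them to prove three theorems. Even a small certificate, however, requires weights to be supplied and an identity to be checked.

This paper asks how much of that work can be removed. Consider the problem

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x),
$$

where $f$ is $L$-smooth and $\mu$-strongly convex. A gradient step with stepsize $\gamma$ multiplies distances by at most $q=\max\{|1-\gamma\mu|,|1-\gamma L|\}$, which is a textbook fact. It also multiplies the optimality gap by at most $q^2$. This second fact was found much later, with computer assistance [4, 17], and is regarded as substantially harder [18]. We show that it follows from the first in a few lines.

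**Contributions.** **(i)** We prove the gradient descent bound [1, Theorem 1] by a maximum principle, for every positive stepsize. **(ii)** We prove both proximal point bounds [1, Theorem 2] by comparison with the one-dimensional worst case. **(iii)** We shorten the proof of the saddle-gap bound [1, Theorem 3] to a conservation law and one cancellation. The first two proofs replace the certificates by different arguments. The third keeps a known potential and simplifies its verification.

**Related work and scope.** The sharp function-value rate is due to de Klerk, Glineur, and Taylor [4] for exact line search, and to Taylor, Hendrickx, and Glineur [17] for general fixed stepsizes. The contraction of distances and gradient norms is also known [7, 17]. The idea that an inequality between slopes yields an inequality between values comes from variational analysis; see Pérez-Aros, Salas, and Vilches [13] and Daniilidis and Salas [3]. Our extremal-point argument is of the kind used by Ivanov and Zlateva [10, Proposition 2]. We are not aware of an earlier application of it to the rate of gradient descent.

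For the proximal point method, Taylor, Hendrickx, and Glineur [16] proved the sharp value bound, identified the worst-case functions, and conjectured the residual bound. Gu and Yang [8] proved that conjecture. The one-step inequalities we use, including the decrease of the residual norms, are classical; see Güler [9]. Our contribution is the way they are combined.

Kim [11] introduced the accelerated proximal point method and conjectured the saddle-gap bound proved in [1]. The method is equivalent to the Halpern iteration analyzed by Lieder [12]; see [2, 14]. Our conservation law is a form of this equivalence. The potential we use is the standard one for that iteration [5, 14, 19], and the weights $k(k+1)$ already appear in [11, 12].

These references are given for credit. The proofs below use only calculus and the basic properties of subgradients and monotone operators.

**Organization.** Section 2 compares the proofs with those of [1]. Section 3 treats gradient descent. Section 4 states the proximal bounds, and Appendix A proves them.

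**Notation.** The symbol $\triangleq$ marks a definition. The class $\mathcal F_{\mu,L}$ consists of the differentiable functions $f:\mathbb R^d\to\mathbb R$ such that $\nabla f$ is $L$-Lipschitz and $f-\frac\mu2\|\cdot\|^2$ is convex. For a symmetric positive-definite matrix $B$, set $\|x\|_B^2\triangleq\langle Bx,x\rangle$. A minimizer of $f$ is denoted by $x_\star$, and $f_\star\triangleq f(x_\star)$.

## 2 Proof structures and their complexity

In [1], complexity is measured by counting the inequalities and residual terms of a certificate. That count does not apply directly to our first two proofs: one uses compactness and limits, and the other uses a minimum of two quantities. We therefore compare what a reader has to verify. The middle column describes the July 2026 version of [1].

| Result | Proof in [1] | Proof here |
|---|---|---|
| Gradient descent | Fitted curvatures on two stepsize ranges, three weighted interpolation inequalities, and a quadratic identity in three vectors | A Lipschitz constant, convexity, and a first-order condition at a maximizer |
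| Proximal point | A three-term weighted potential, a separate first step, a four-term decrement identity, and Young's inequality | Decreasing residual norms and two one-line estimates of one scalar |
| Accelerated proximal point | Closed forms for both iterate sequences, running sums of residuals, and a potential rewritten in terms of those sums | One conserved vector and one cancellation |

## 3 Gradient descent

Let $f\in\mathcal F_{\mu,L}$ with $0\le\mu<L$. For $h>0$, define

$$
T_h\triangleq\operatorname{Id}-h\nabla f,\qquad q_h\triangleq\max\{|1-h\mu|,\ |1-hL|\}.
$$

A gradient step with stepsize $\gamma$ is

$$
x_1=T_\gamma x_0. \tag{GD}
$$

### 3.1 Distances

We include the usual proof of the following fact (see, e.g., [7]).

**Lemma 1 (Lipschitz constant of a gradient step).** *The map $T_h$ is $q_h$-Lipschitz.*

*Proof.* If $f$ is $C^2$, the Jacobian $\operatorname{Id}-h\nabla^2f$ is symmetric with eigenvalues in $[1-hL,\,1-h\mu]$, so its norm is at most $q_h$. In general, convolve $f$ with a smooth, compactly supported probability density. The result is smooth and remains in $\mathcal F_{\mu,L}$. Its gradient tends pointwise to $\nabla f$ as the support shrinks to the origin, so the bound passes to the limit. ∎

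### 3.2 Function values

An infinitesimal change in value is at most a slope times a distance. A gradient step multiplies each of these by at most $q_\gamma$, which explains the square in the rate.

**Theorem 1 (Function-value contraction of GD).** *Suppose that $f\in\mathcal F_{\mu,L}$ has a minimizer $x_\star$. For every $x_0\in\mathbb R^d$ and every $\gamma>0$,*

$$
f(x_1)-f_\star\le\max\{(1-\gamma\mu)^2,(1-\gamma L)^2\}\,\bigl(f(x_0)-f_\star\bigr).
$$

*Proof.* Write $T=T_\gamma$ and $q=q_\gamma$. Since $\gamma\nabla f=\operatorname{Id}-T$, Lemma 1 applied to the points $x$ and $Tx$ gives $\|\nabla f(Tx)\|\le q\|\nabla f(x)\|$. By convexity, for all $x,y$,

$$
f(Tx)-f(Ty)\le\|\nabla f(Tx)\|\,\|Tx-Ty\|\le q^2\,\|\nabla f(x)\|\,\|x-y\|. \tag{1}
$$

Fix $c>q^2$. Let $x$ maximize the continuous function $\psi\triangleq f\circ T-cf$ over the closed ball with center $x_\star$ and radius $\|x_0-x_\star\|$. For $0<h\le1/L$, the map $T_h$ is nonexpansive and fixes $x_\star$, so $y=x-h\nabla f(x)$ also lies in this ball. As $h\downarrow0$, we have $f(x)-f(y)=h\|\nabla f(x)\|^2+o(h)$, and (1) gives

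$$
0\ge\psi(y)-\psi(x)\ge(c-q^2)\,h\,\|\nabla f(x)\|^2+o(h).
$$

Hence $\nabla f(x)=0$, so $Tx=x$ and $f(x)=f_\star$. The inequality $\psi(x_0)\le\psi(x)$ now reads $f(x_1)-f_\star\le c\,(f(x_0)-f_\star)$. Let $c\downarrow q^2$. ∎

**Remark 1 (Comparison with the certificate proofs).** The proofs in [1, 17] cover $\gamma\le2/L$ and start from the interpolation inequalities of [15], which couple function values, points, and gradients. Here $\mu$ and $L$ enter only through Lemma 1, whose conclusion involves no function values. The factor is optimal: the quadratics $\frac\lambda2\|x\|^2$ with $\lambda\in[\mu,L]$ and $\lambda>0$ give the ratios $(1-\gamma\lambda)^2$, whose supremum is $q_\gamma^2$.

## 4 Proximal bounds from a residual–gap trade-off

Both proximal theorems follow from an inequality of the form

$$
\text{gap}\le s\,(\Delta_0-As), \tag{2}
$$

where $s$ is the norm of the last subgradient, $A$ is the sum of the stepsizes, and $\Delta_0$ bounds the initial distance to a solution. The right-hand side is at most $\Delta_0^2/(4A)$. Since the gap is nonnegative, (2) also gives $s\le\Delta_0/A$.

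### 4.1 Residuals and values of the proximal point method

Consider a closed proper convex function $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with a minimizer $x_\star$ and minimum $F_\star$. Given a symmetric positive-definite matrix $B$, a point $x_0$, and stepsizes $\alpha_k>0$, the method computes

$$
x_k=\operatorname*{argmin}_{x}\Bigl\{F(x)+\frac1{2\alpha_k}\|x-x_{k-1}\|_B^2\Bigr\},\qquad
g_k\triangleq\frac{B(x_{k-1}-x_k)}{\alpha_k}\in\partial F(x_k). \tag{PPM}
$$

Set $A_N\triangleq\alpha_1+\dots+\alpha_N$.

**Theorem 2 (Sharp bounds for PPM).** *Let $N\ge1$ and $\Delta_0\ge\|x_0-x_\star\|_B$. Then*

$$
\|g_N\|_{B^{-1}}\le\frac{\Delta_0}{A_N},\qquad F(x_N)-F_\star\le\frac{\Delta_0^2}{4A_N}.
$$

The proof, in Appendix A.1, is guided by the example $F(x)=s|x|$ with $B=1$ and $x_0=\Delta_0\ge A_Ns$. There, the distance to the minimizer equals the gap divided by $s$. Both decrease by $\alpha_ks$ at step $k$, so (2) holds with equality. For a general $F$, the *smaller* of these two quantities decreases by at least that amount.

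### 4.2 Saddle gaps of the accelerated proximal point method

Let $\Phi$ be a saddle function on a product $\mathcal H_1\times\mathcal H_2$ of real Hilbert spaces, with closed proper convex sections $\Phi(\cdot,v)$ and $-\Phi(u,\cdot)$. Suppose that

$$
\mathcal M(u,v)\triangleq\partial\Phi(\cdot,v)(u)\times\partial(-\Phi(u,\cdot))(v)
$$

is maximally monotone and has a zero $x_\star=(u_\star,v_\star)$. Given $\beta>0$ and $x_0=y_0=y_{-1}=(u_0,v_0)$, Kim's method [11] computes, for $k\ge0$,

$$
\begin{aligned}
x_{k+1}&=(\operatorname{Id}+\beta\mathcal M)^{-1}(y_k),\\
y_{k+1}&=x_{k+1}+\frac k{k+2}(x_{k+1}-x_k)-\frac k{k+2}(x_k-y_{k-1}).
\end{aligned}\tag{APPM}
$$

**Theorem 3 (Saddle-gap bound for APPM).** *Let $N\ge1$, write $x_N=(u_N,v_N)$, and suppose that the two values of $\Phi$ below are finite. Then*

$$
\Phi(u_N,v_\star)-\Phi(u_\star,v_N)\le\frac{\|u_0-u_\star\|^2+\|v_0-v_\star\|^2}{4\beta N}.
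$$

The proof is in Appendix A.2. It never uses $0\in\mathcal M(x_\star)$, so the bound holds for any comparison point at which the two values are finite.

**Remark 2 (Comparison with earlier potentials).** With $r_k\triangleq y_{k-1}-x_k$, the potential found in [1] satisfies

$$
k\langle x_k-x_\star,r_k\rangle+\bigl\|kr_k-\tfrac12(y_0-x_\star)\bigr\|^2
=\langle kr_k,\ x_k-y_0+kr_k\rangle+\tfrac14\|y_0-x_\star\|^2.
$$

It is therefore the Halpern potential of [5, 14] plus a constant. Keeping it as a single inner product lets us verify its decrease without solving the recurrence or expanding a square.

## 5 Conclusion

The three bounds of [1] have short elementary proofs. Gradient descent contracts values by $q^2$ because it contracts both slopes and distances by $q$. The proximal point method progresses at least as fast as it does on $s|x|$. For its accelerated variant, monotonicity between consecutive iterates is itself the induction step.

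## Appendix A. Proofs of the proximal bounds

### A.1 Proximal point method

*Proof of Theorem 2.* The change of variables $x\mapsto B^{1/2}x$, $g\mapsto B^{-1/2}g$ reduces the claim to $B=\operatorname{Id}$, so that $x_{k-1}=x_k+\alpha_kg_k$. Set $s\triangleq\|g_N\|$. If $s=0$, then $x_N$ is a minimizer and both bounds hold, so assume $s>0$.

For $2\le k\le N$, monotonicity of $\partial F$ gives $\langle g_{k-1}-g_k,g_k\rangle\ge0$, and hence $\|g_{k-1}\|\ge\|g_k\|$. Thus $\|g_k\|\ge s$ for $1\le k\le N$. Define

$$
\ell_k\triangleq\min\Bigl\{\|x_k-x_\star\|,\ \frac{F(x_k)-F_\star}{s}\Bigr\}\ge0,
$$

where $F(x_0)=+\infty$ is allowed. For $1\le k\le N$, the subgradient inequality at $x_k$ gives $\langle g_k,x_k-x_\star\rangle\ge F(x_k)-F_\star\ge s\ell_k$, and

$$
\begin{aligned}
F(x_{k-1})-F_\star&\ge F(x_k)-F_\star+\alpha_k\|g_k\|^2\ \ge\ s\,(\ell_k+\alpha_ks),\\
\|x_{k-1}-x_\star\|^2&=\|x_k-x_\star\|^2+2\alpha_k\langle g_k,x_k-x_\star\rangle+\alpha_k^2\|g_k\|^2\ \ge\ (\ell_k+\alpha_ks)^2.
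\end{aligned}
$$

Therefore $\ell_{k-1}\ge\ell_k+\alpha_ks$, and summing gives $\Delta_0\ge\ell_0\ge\ell_N+A_Ns$.

Finally, $F(x_N)-F_\star\le\langle g_N,x_N-x_\star\rangle\le s\|x_N-x_\star\|$, so the minimum defining $\ell_N$ is attained by its second entry. Hence

$$
0\le F(x_N)-F_\star=s\,\ell_N\le s\,(\Delta_0-A_Ns)\le\frac{\Delta_0^2}{4A_N}.
$$

This proves the value bound and forces $s\le\Delta_0/A_N$. ∎

### A.2 Accelerated proximal point method

Recall that $r_k=y_{k-1}-x_k$, so $r_k\in\beta\mathcal M(x_k)$ for $k\ge1$. The following inequality is known from the analysis of the Halpern iteration [5, 14]. We derive it directly from (APPM).

**Lemma 2 (Anchor inequality).** *For every $N\ge1$, we have $\langle r_N,\ x_N-y_0+Nr_N\rangle\le0$.*

*Proof.* Place the origin at $y_0$ and set $p_k\triangleq kr_k$. Multiplying the second line of (APPM) by $k+2$ gives

$$
(k+2)x_{k+2}+p_{k+2}=2(k+1)x_{k+1}-kx_k+p_k.
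$$

This says that the vector $(k+1)x_{k+1}-kx_k+p_k+p_{k+1}$ does not depend on $k$. At $k=0$ it equals $x_1+r_1=y_0=0$. Its vanishing can be written in two ways:

$$
k(x_k-x_{k+1})=x_{k+1}+p_k+p_{k+1},\qquad (k+1)(x_k-x_{k+1})=x_k+p_k+p_{k+1}.
$$

For $k\ge1$, monotonicity states that $\langle r_{k+1},x_k-x_{k+1}\rangle\le\langle r_k,x_k-x_{k+1}\rangle$. Multiplied by $k(k+1)$, this becomes

$$
\langle p_{k+1},\ x_{k+1}+p_k+p_{k+1}\rangle\le\langle p_k,\ x_k+p_k+p_{k+1}\rangle.
$$

Cancelling $\langle p_k,p_{k+1}\rangle$ shows that $\langle p_k,x_k+p_k\rangle$ is nonincreasing. It is zero at $k=1$, which proves the lemma. ∎

*Proof of Theorem 3.* Write $r_N=\beta\,(a,b)$ with $(a,b)\in\mathcal M(u_N,v_N)$. By the definition of a subgradient,

$$
\Phi(u_N,v_N)-\Phi(u_\star,v_N)\le\langle a,u_N-u_\star\rangle,\qquad
\Phi(u_N,v_\star)-\Phi(u_N,v_N)\le\langle b,v_N-v_\star\rangle.
$$

Adding these inequalities and applying Lemma 2 gives

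$$
\beta\bigl(\Phi(u_N,v_\star)-\Phi(u_\star,v_N)\bigr)
\le\langle r_N,x_N-x_\star\rangle
\le\langle r_N,y_0-x_\star\rangle-N\|r_N\|^2
\le\frac{\|y_0-x_\star\|^2}{4N}.
$$

The last step uses Cauchy–Schwarz and $t\Delta-Nt^2\le\Delta^2/(4N)$. Dividing by $\beta$ completes the proof. ∎
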